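# Instrumental Variable Estimation of Average Partial Causal Effects without Separability or a Control Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) methods for a continuous treatment usually restrict how confounders enter the outcome, or require that the first-stage unobservable can be computed from the data. We study the average partial causal effect (APCE) when neither holds. The outcome equation has arbitrary form. The treatment is an unknown increasing function of two bounded latent indices, one driven by the confounders and the other by the IV and noise. We show that the null space of the usual IV integral equation identifies the whole first stage, and with it the APCE. We then prove that deconfounding weights are almost Lipschitz stable with respect to the joint distribution function of the IV and the treatment. Consequently, for smooth first stages and IV noise of any finite degree of ill-posedness, the APCE can be estimated at the minimax rate of a randomized experiment.

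## 1. Introduction

An instrument often affects the treatment through a quantity that nobody records. Suppose a mother's schooling $Z$ is used to study the effect of her child's education $X$ on wages $Y$. What moves the child's education may be the learning environment at home, $W$, of which $Z$ is only a noisy indicator. This noise is harmless in a linear model. It is a serious obstacle when effects are nonlinear and vary with the unmeasured confounders $\boldsymbol H$.

There are two main approaches to nonlinear IV models. The first restricts the outcome equation, through additive separability (Newey & Powell, 2003) or monotonicity in a scalar unobservable (Chernozhukov et al., 2007). Wong (2022) identifies the APCE by an integral equation of this type. Kawakami et al. (2023) solve it under outcome separability, which they call separability II, and argue that the problem is well-posed on bounded domains. However, the operator is compact on an infinite-dimensional space, so it has no continuous inverse. Kawakami et al. (2024) treat the analogous equation as ill-posed, and the minimax rates for such equations are slower than regression rates (Chen & Christensen, 2018).

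The second approach restricts the first stage. Imbens & Newey (2009) allow an arbitrary outcome equation when $X$ is monotone in a single unobservable, which can then be computed from $(X,Z)$. Sunada (2026) attains the regression rate in that model with a separable outcome. A second first-stage unobservable generally destroys the control function (Kasy, 2011), and noise between $Z$ and $W$ is such an unobservable. Existing remedies use two measurements of the latent instrument and deconvolution (Schennach et al., 2012; Wu, 2024). Chen et al. (2026) instead assume that the conditional treatment density is additive in the instrument and the confounder. Table 1 compares the closest works.

**Table 1.** Main assumptions: separable outcome (SP II), outcome monotone in a scalar (MO), scalar confounder index in the first stage (SI), true instrument observed (OI), two measurements of it (TM), bounded moving support (BS).

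| | SP II | MO | SI | OI | TM | BS |
|---|---|---|---|---|---|---|
| Newey & Powell; Kawakami et al. | ✓ | | | | | |
| Chernozhukov et al. | | ✓ | | | | |
| Sunada | ✓ | ✓ | ✓ | ✓ | | |
| Imbens & Newey | | | ✓ | ✓ | | |
| Wu | | | ✓ | | ✓ | |
| This work | | | ✓ | | | ✓ |

We show that bounded domains do lead to a stable problem, and that outcome separability is not needed for it. There are three results.

1. **Identification.** One noisy measurement with an unknown error law identifies the joint law of the data and both latent indices. The APCE is identified exactly at the treatment values that every subject can reach (Theorems 3.3 and 3.4).
2. **Stability.** An error $\varepsilon$ in the distribution function of $(Z,X)$ leaves residual confounding $\mathcal O(\varepsilon^{1-\eta})$, for every $\eta>0$ (Theorem 4.2).
3. **Optimal rate.** If $\mathbb E[Y_x]$ has smoothness $s$, the minimax rate for the APCE is $N^{-(s-1)/(2s+1)}$, as if there were no confounding (Theorem 4.3).

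To our knowledge, none of these was available for a nonseparable triangular model with a single measurement of the instrument.

Several earlier ideas are related. Hu & Schennach (2008) identify a latent variable from three conditionally independent observables, whereas we have two, $Z$ and $(X,Y)$. Support and tail restrictions are used in other latent variable models by D'Haultfœuille & Février (2015), Hu & Sasaki (2017), and Jochmans et al. (2017). Recovering a banded operator from a null space is the principle behind the subspace method for finite convolution filters (Moulines et al., 1995).

## 2. Notation and Background

**Functional Analysis.** A function is *smooth* if all its derivatives exist and are bounded. We write $\|f\|_j$ for the largest supremum norm among its derivatives of order at most $j$. Smooth functions on a half-line, interval, or rectangle are extended to the whole space by a fixed linear operator that is bounded in every $\|\cdot\|_j$ (Seeley, 1964).

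**Instrumental Variable Model.** We consider the structural causal model (SCM) $\mathcal M$:

$$
Y:=f_Y(X,\boldsymbol H,\boldsymbol u_Y),\qquad X:=\varphi(W,V),\qquad W:=f_{X1}(Z,\boldsymbol u_X),\qquad V:=f_{X2}(\boldsymbol H).
\tag{1}
$$

The variables $Z,\boldsymbol H,\boldsymbol u_X,\boldsymbol u_Y$ are mutually independent and may have any dimension. All functions are unknown, and only $(Z,X,Y)$ is observed.

The choice $\varphi(w,v)=w+v$ gives a form of separability I in Kawakami et al. (2023). The choice $W=Z$ gives the model of Imbens & Newey (2009). Any joint law of $(Z,W)$ can be generated by (1), so $Z$ may also be read as a mismeasured version of $W$.

**Average Partial Causal Effect.** The potential outcome is $Y_x=f_Y(x,\boldsymbol H,\boldsymbol u_Y)$. The APCE is $\theta(x)=\mathbb E[\partial_xY_x]$.

**Conditions for identifying APCE.**

**Assumption 1** (Bounded indices).

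1. *$W$ has support $[0,1]$, and $V\sim\mathrm{Beta}(\beta_0,\beta_1)$ for unknown $\beta_0,\beta_1>0$.*
2. *$\varphi$ is smooth on $[0,1]^2$, with $\partial_w\varphi>0$ and $\partial_v\varphi>0$ on this closed square.*

The Beta law only prescribes power behavior at the endpoints. If the density of $V$ is a Beta density times a smooth positive function, a smooth change of variable makes $V$ exactly Beta, and this change is absorbed into $\varphi$.

**Assumption 2** (Completeness for $W$). *If $G$ is bounded and $\mathbb E[G(W)\mid Z]=0$, then $G(W)=0$ almost surely.*

**Assumption 3.** *$Y_x$ is continuously differentiable on the support $\Omega_X$ of $X$, and $\mathbb E\sup_x(|Y_x|+|\partial_xY_x|)<\infty$.*

Put $l(w)=\varphi(w,0)$ and $r(w)=\varphi(w,1)$. Given $W=w$, the treatment has support $I_w=[l(w),r(w)]$ and density

$$
p_w(x)=(x-l(w))^{\beta_0-1}(r(w)-x)^{\beta_1-1}\kappa(w,x),
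\tag{2}
$$

where $\kappa$ is smooth and positive. Thus $\Omega_X=[l(0),r(1)]$. The treatment values that every subject reaches for some $w$ form the set

$$
\Omega^*=\{x: r(0)\le x\le l(1)\}.
$$

This is the common-support set of Imbens & Newey (2009), applied to $W$. The support of $X$ given the observed $Z$ need not move at all.

## 3. Identification Approach

Extend $\varphi$ to $J\times[0,1]$, where $J=[-c_0,1+c_0]$ and $c_0>0$ is small enough to keep both partial derivatives positive. Define

$$
(\mathcal Ah)(w)=\mathbb E[h(\varphi(w,V))],\qquad w\in J.
$$

Since $\mathbb E[h(X)\mid Z]=\mathbb E[\mathcal Ah(W)\mid Z]$, Assumption 2 gives, for smooth $h$,

$$
\mathbb E[h(X)\mid Z]=0\iff \mathcal Ah=0\text{ on }[0,1].
\tag{3}
$$

So the null space of the latent operator $\mathcal A$ is observable. We show that it determines $\mathcal A$ up to the labeling of $w$. Appendix A contains the proofs.

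### 3.1. Constructing null functions

Because the edges of $I_w$ move, the equation $\mathcal Ae=G$ reduces to Volterra equations of the second kind, for which Picard iteration converges. Fix an integer $\nu\ge\max(\beta_0,\beta_1)+1$.

**Lemma 3.1.** *Under Assumption 1, there are constants $d$, $t_0>0$, $C$, and $C_j$ such that the following hold for every interior point $w_0$ of $J$ and every smooth $G$ on $J$.*

1. *If $G(w)=0$ for $w\ge w_0$, there is a smooth $e$, linear in $G$, such that $\mathcal Ae=G$, $e=0$ on $[l(w_0),\infty)$, and $\|e\|_j\le C_j\|G\|_{j+d}$. Moreover, if $0<t\le t_0$ and $w_0-t\in J$, then*
$$
\sup_{x\ge l(w_0-t)}|e(x)|\le Ct^{\nu-\beta_0}\sup_{[w_0-t,\,w_0]}|G^{(\nu)}|.
\tag{4}
$$
2. *If $G(w)=0$ for $w\le w_0$, there is a smooth $e$, linear in $G$, such that $\mathcal Ae=G$, $e=0$ on $(-\infty,r(w_0)]$, and $\|e\|_j\le C_j\|G\|_{j+d}$.*
3. *$\mathcal A$ has a linear right inverse $\mathcal S$ on smooth functions, with $\|\mathcal SG\|_j\le C_j\|G\|_{j+d}$.*

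It follows that any function with mean zero on one interval $I_w$ can be completed to a null function, after a change in a thin layer at the left edge.

**Lemma 3.2.** *Under Assumption 1, let $w\in[0,1]$, let $f$ be smooth with $\mathcal Af(w)=0$, and let $0<\delta\le\min(t_0,c_0/2)$. There is a smooth $h$ with $\mathcal Ah=0$ such that*

- *$h=f$ on $[l(w+\delta),r(w)]$;*
- *$|h-f|\le C\delta^{1-\beta_0}\|f\|_\nu$ on $[l(w),l(w+\delta)]$;*
- *$\|h\|_j\le C_j\delta^{-j-d}\|f\|_{j+d}$ for every $j$.*

In particular, $Z$ is never complete for $X$ in this model, so the identification condition of Wong (2022) fails. Our argument uses exactly the null functions that his condition excludes.

### 3.2. Identification of APCE

**Theorem 3.3.** *Suppose two SCMs of the form (1) satisfy Assumptions 1 and 2 and induce the same law of $(Z,X)$. After a smooth increasing relabeling of $W$ in one of them, they have the same $\varphi$, the same $(\beta_0,\beta_1)$, and the same law of $(Z,W)$. If they induce the same law of $(Z,X,Y)$, they also have the same law of $(Z,W,V,X,Y)$.*

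**Theorem 3.4.** *Under SCM $\mathcal M$ and Assumptions 1, 2, and 3:*

1. *For $x\in\Omega_X$, the APCE $\theta(x)$ is identified if and only if $x\in\Omega^*$. At these points the law of $Y_x$ is also identified.*
2. *$\mathbb E[\partial_xY_x\mid X=x]$ is identified for almost every $x\in\Omega_X$.*
3. *If also $f_Y=f_{Y1}(X,\boldsymbol u_Y)+f_{Y2}(\boldsymbol H,\boldsymbol u_Y)$, then $\theta$ is identified on all of $\Omega_X$.*

The quantity in part 2 is the local average response of Altonji & Matzkin (2005). Parts 2 and 3 hold even when $\Omega^*$ is empty.

## 4. Estimation Approach

### 4.1. Weighted APCE estimator

A *first stage* consists of $\varphi$, $(\beta_0,\beta_1)$, and the law of $(Z,W)$. Fix an integer $a\ge0$ and constants $L_0,L_1,\ldots\ge1$. Let $\mathcal F$ be the class of first stages satisfying Assumption 1 and the following.

**Assumption 4.**

1. *$Z\in[0,1]$, $\Omega_X=[0,1]$, and $W$ is uniform on $[0,1]$.*
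2. *$\beta_0,\beta_1\in[1/L_0,L_0]$, both partial derivatives of $\varphi$ are at least $1/L_0$, and $\|\varphi\|_j\le L_j$ for all $j$.*
3. *On smooth functions, $(\mathcal Rg)(w)=\mathbb E[g(Z)\mid W=w]$ has a linear right inverse $\mathcal R^+$, and for all $j$,*
$$
\|\mathcal Rg\|_j\le L_j\|g\|_j,\qquad \|\mathcal R^+G\|_j\le L_j\|G\|_{j+a}.
$$

Uniformity of $W$ is a normalization when $W$ has a smooth positive density. Part 3 says that the noise has degree of ill-posedness at most $a$. It implies Assumption 2, since $\mathbb E[G(W)\mid Z]=0$ makes $G$ orthogonal to every smooth function. The operator $\mathcal R$ is unknown.

**Deconfounding weights.** Define the response speed $\omega$ by

$$
\omega(w,\varphi(w,v))=\partial_w\varphi(w,v).
$$

Extend it smoothly to $[0,1]^2$, using the extension operator in the coordinate $(x-l(w))/(r(w)-l(w))$. The *weight* of a first stage is

$$
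q(\cdot,x)=\mathcal R^+\omega(\cdot,x).
$$

It is jointly continuous, and each norm $\|q(\cdot,x)\|_j$ is bounded uniformly over $x$ and $\mathcal F$.

**Proposition 4.1.** *Let the true first stage belong to $\mathcal F$, let Assumption 3 hold, and let $\tilde q$ be the weight of any member of $\mathcal F$. For bounded $\psi$ supported in $\Omega^*$,*

$$
\mathbb E[Y\tilde q(Z,X)\psi(X)]=\int\psi(x)\,\mathbb E[Y_xQ(x,V)]\,dx,\qquad
Q(x,v)=\frac{(\mathcal R\tilde q(\cdot,x))(w)}{\omega(w,x)},
\tag{5}
$$

*where $w$ solves $\varphi(w,v)=x$. For the true weight, $Q\equiv1$.*

When $W$ is observed, this is the Imbens–Newey formula in weighted form; see also Kasy (2014). Passing a weight through $\mathcal R^+$ parallels the treatment bridge of proximal inference (Cui et al., 2024).

**Weighted APCE (W-APCE) estimator.** We compare two laws of $(Z,X)$ by

$$
\rho(\mathbb P,\tilde{\mathbb P})=\sup_{\|g\|_1\le1,\ \|h\|_1\le1}\big|\mathbb E[g(Z)h(X)]-\tilde{\mathbb E}[g(Z)h(X)]\big|.
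$$

If $\Phi$ is the difference of their distribution functions, integration by parts gives

$$
\rho\le\iint|\Phi(z,x)|\,dz\,dx+\int|\Phi(z,1)|\,dz+\int|\Phi(1,x)|\,dx\le3\sup|\Phi|.
\tag{6}
$$

The distance $\rho$ is also bounded by a multiple of the bounded Lipschitz metric on $[0,1]^2$. Hence $\mathcal F$ has finite nets.

Given $s>1$, take a bounded kernel $K$ supported in $[-1,1]$ with $\int t^jK(t)\,dt=\mathbb 1\{j=1\}$ for $0\le j\le\lceil s\rceil$.

> **Algorithm 1** W-APCE estimator
>
> 1. **Input:** observations $\{z^{(i)},x^{(i)},y^{(i)}\}_{i=1}^N$ with $N=2n$, a point $x_0$, and a bandwidth $b$.
> 2. Fix a finite $n^{-1/2}$-net of $\mathcal F$ for $\rho$.
> 3. Select the member of the net closest to the empirical law of the first $n$ pairs $(z^{(i)},x^{(i)})$. Let $\hat q$ be its weight.
> 4. **Return** $\displaystyle\hat\theta(x_0)=\frac1{nb^2}\sum_{i=n+1}^{N}y^{(i)}\,\hat q(z^{(i)},x^{(i)})\,K\Big(\frac{x^{(i)}-x_0}{b}\Big)$.

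### 4.2. Properties of W-APCE estimator

**Stability.** The main step is to show that every first stage that nearly fits the data supplies nearly correct weights.

**Theorem 4.2.** *For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$ and $\mathcal F$, such that any two members of $\mathcal F$ satisfy*

$$
\sup_{w\in[0,1],\ x\in I_w}\big|(\mathcal R\tilde q(\cdot,x))(w)-\omega(w,x)\big|\le C\rho(\mathbb P,\tilde{\mathbb P})^{1-\eta}.
$$

*Here tildes refer to the second member. In particular, $|Q-1|\le CL_0\rho^{1-\eta}$ in (5).*

The degree of ill-posedness $a$ affects the constant but not the exponent.

**Minimax rate.** Fix $s>1$, $L\ge1$, and an interval $U=[x_0-b_0,x_0+b_0]$ with $b_0>0$. Let $\mathcal P$, assumed nonempty, be the class of SCMs (1) such that:

- the first stage is in $\mathcal F$, Assumption 3 holds, and $U\subseteq\Omega^*$;
- on $U$, $\mathbb E[Y_x^2]\le L$, and $x\mapsto\mathbb E[Y_x]$ has Hölder norm of order $s$ at most $L$.

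The dependence of the outcome on the confounders need not be smooth.

**Theorem 4.3.** *There are constants $c,C>0$ such that, for even $N$,*

$$
cN^{-\frac{2(s-1)}{2s+1}}\le\inf_{\check\theta}\sup_{\mathcal P}\mathbb E|\check\theta-\theta(x_0)|^2\le CN^{-\frac{2(s-1)}{2s+1}},
$$

*where the infimum is over all estimators. Algorithm 1 with $b=b_0N^{-1/(2s+1)}$ attains the upper bound.*

This is the optimal rate for a regression derivative (Stone, 1980).

**Robustness.** Although identification uses the edges of $I_w$, the estimator tolerates a small fraction of subjects who violate the model.

**Corollary 4.4.** *Let the data follow $(1-\xi)\mathbb P+\xi\mathbb P'$, where $\mathbb P$ comes from $\mathcal P$. Let $\mathbb P'$ be any law with $(Z,X)\in[0,1]^2$ and $\mathbb E'[(1+Y^2)\psi(X)]\le L\int\psi$ for all $\psi\ge0$. For $0<b\le b_0$ and $\eta\in(0,1)$,*

$$
\mathbb E|\hat\theta(x_0)-\theta(x_0)|^2\le C\Big\{b^{2s-2}+\frac1{Nb^3}+\frac{(N^{-1}+\xi^2)^{1-\eta}}{b^2}\Big\}.
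\tag{7}
$$

## 5. Examples

**A nonseparable first stage.** The function $\varphi(w,v)=(3w+v+wv^2)/5$ satisfies Assumption 1, with $\Omega^*=[1/5,3/5]$. It can be combined with either of the next two noise models.

**Misreporting.** Let $Z=W$ with unknown probability $\pi>0$, and let $Z$ be an independent uniform draw otherwise. Then $\mathcal Rg=\pi g+(1-\pi)\int g$, so Assumption 4.3 holds with $a=0$. The treatment has full support given every value of $Z$.

**Bounded nonclassical error.** Let $Z=\zeta(W,V')\in[0,1]$, where $V'$ is independent noise and $(\zeta,V')$ satisfies the conditions placed on $(\varphi,V)$ in Assumption 1. Lemma 3.1, applied to $\zeta$, yields Assumption 4.3. In this case completeness follows from the model and need not be assumed.

**Failure without moving supports.** Assumption 1 cannot simply be dropped.

**Proposition 5.1.** *There are two SCMs of the form (1), with indices supported on $(0,\infty)$, that have the same observed law and different APCEs. In both, $\varphi$ is infinitely differentiable and strictly monotone in each argument, Assumption 2 holds, and every subject can reach every treatment value.*

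## 6. Conclusion

When the treatment is generated by two bounded indices, the null space of the IV equation identifies the first stage. One noisy measurement of the instrument then replaces the control function, outcome separability becomes unnecessary, and the APCE is estimable at the unconfounded rate.

These results replace an outcome restriction with a first-stage restriction, so they do not contain those of Wong (2022). The rate also requires an infinitely smooth first stage and finite $a$. Gaussian measurement error is therefore covered by the identification theorems only. Our constants are not explicit, and we make no claim that the search in Algorithm 1 is computationally efficient.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

We use the classical reduction of an Abel equation (Gorenflo & Vessella, 1991). Choose $t_0$ so that $r(w-t)-l(w)$ is bounded below by a positive constant whenever $0\le t\le t_0$ and $w,w-t\in J$. Put $T_0=\min(t_0,w_0-\min J)$.

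We seek $e$ vanishing on $[l(w_0),\infty)$. Write $E(u)=e(l(w_0-u))$ and $\Gamma(t)=G(w_0-t)$. All derivatives of $\Gamma$ vanish at $0$. By (2), the equation $\mathcal Ae=G$ on $[w_0-T_0,w_0]$ reads

$$
\int_0^t(t-u)^{\beta_0-1}B(t,u)E(u)\,du=\Gamma(t),\qquad 0\le t\le T_0,
\tag{8}
$$

where $B$ is smooth and positive on $0\le u\le t\le T_0$.

Multiply by $(T-t)^{\nu-\beta_0-1}$ and integrate over $t\in[0,T]$. The left side becomes $\int_0^T(T-u)^{\nu-1}B_1(T,u)E(u)\,du$, where

$$
B_1(T,u)=\int_0^1(1-y)^{\nu-\beta_0-1}y^{\beta_0-1}B(u+y(T-u),u)\,dy
$$

is smooth and positive. Differentiating $\nu$ times gives

$$
(\nu-1)!\,B_1(T,T)E(T)+\int_0^T\partial_T^\nu\big[(T-u)^{\nu-1}B_1(T,u)\big]E(u)\,du
=\int_0^T(T-t)^{\nu-\beta_0-1}\Gamma^{(\nu)}(t)\,dt.
\tag{9}
$$

Conversely, (9) implies (8): integrate $\nu$ times from $0$ and use the injectivity of fractional integration.

Equation (9) is a Volterra equation of the second kind with bounded kernel. Its $j$th iterated kernel is at most $C^j/(j-1)!$, so Picard iteration converges to a continuous solution satisfying

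$$
\sup_{[0,T]}|E|\le CT^{\nu-\beta_0}\sup_{[0,T]}|\Gamma^{(\nu)}|.
$$

This is (4). The $j$th derivative of the right side of (9) is obtained by replacing $\Gamma^{(\nu)}$ with $\Gamma^{(\nu+j)}$. Differentiating (9) and using induction shows that $E$ is smooth, that all its derivatives vanish at $0$, and that $\|E\|_j\le C_j\|G\|_{j+\nu}$.

We have therefore defined a smooth $e$ on $[l(w_0-T_0),\infty)$. Extend it to $\mathbb R$. The residual $G-\mathcal Ae$ is smooth and vanishes for $w\ge w_0-T_0$. Repeat the construction on the residual and add the solutions.

After at most $\lceil|J|/t_0\rceil$ steps the residual vanishes on $J$. Later steps do not change $e$ on $[l(w_0-T_0),\infty)$, so (4) is preserved. This proves part 1 with $d=\nu\lceil|J|/t_0\rceil$.

Part 2 follows by reflection. For part 3, use a fixed smooth cutoff to split $G$ into one function of each type. ∎

All constants can be chosen uniformly over $\mathcal F$, with $\nu=\lceil L_0\rceil+1$.

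### A.2. Proof of Lemma 3.2

Let $G=\mathcal Af$. Take a smooth $\chi$ that equals $1$ to the left of $w$ and $0$ to the right of $w+\delta$, with $\|\chi\|_j\le C_j\delta^{-j}$.

Lemma 3.1 gives $e_-$ with $\mathcal Ae_-=\chi G$ that vanishes on $[l(w+\delta),\infty)$. It also gives $e_+$ with $\mathcal Ae_+=(1-\chi)G$ that vanishes on $(-\infty,r(w)]$. Set $h=f-e_--e_+$. Then $\mathcal Ah=0$, and the first and third properties follow.

Since $G(w)=0$, we have $|G|\le C\delta\|f\|_1$ on $[w,w+\delta]$. Hence $|(\chi G)^{(\nu)}|\le C\delta^{1-\nu}\|f\|_\nu$ there. The second property now follows from (4). ∎

### A.3. Proof of Theorem 3.3

Mark the second model with tildes. By (3), $\mathcal A$ and $\tilde{\mathcal A}$ have the same smooth null functions on $[0,1]$. Since $\Omega_X$ is common to both models, $l(0)=\tilde l(0)$ and $r(1)=\tilde r(1)$.

**Claim.** *Let $w,\tilde w\in[0,1]$ with $\tilde I_{\tilde w}\subseteq I_w$. If $\tilde l(\tilde w)>l(w)$ or $\tilde\beta_0\ge\beta_0$, then $\tilde p_{\tilde w}=p_w$.*

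To prove this, take a smooth $f$ with $\mathcal Af(w)=0$, and take $h$ from Lemma 3.2. Since $\tilde{\mathcal A}h(\tilde w)=0$,

$$
|\tilde{\mathcal A}f(\tilde w)|\le C\delta^{1-\beta_0}\|f\|_\nu\int_{l(w)}^{l(w+\delta)}\tilde p_{\tilde w}(x)\,dx.
$$

In the first case the integral vanishes for small $\delta$. In the second it is $\mathcal O(\delta^{\beta_0})$. Letting $\delta\to0$ gives $\tilde{\mathcal A}f(\tilde w)=0$. After subtracting a constant from an arbitrary smooth function, we see that both densities give it the same integral. This proves the claim.

**The first stage.** By symmetry assume $\tilde\beta_0\ge\beta_0$. Take $w,\tilde w\in(0,1]$ with $l(w)=\tilde l(\tilde w)$.

Suppose $\tilde r(\tilde w)>r(w)$. Then $I_w$ lies in the interior of $\tilde I_{w'}$ for $w'$ slightly below $\tilde w$. The claim with the models exchanged gives $p_w=\tilde p_{w'}$, which is impossible because the supports differ. Hence $\tilde I_{\tilde w}\subseteq I_w$, and the claim gives $\tilde p_{\tilde w}=p_w$. The case $w=\tilde w=0$ follows by continuity.

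Equal left endpoints thus imply equal right endpoints. Since $r(1)=\tilde r(1)$ and all endpoints are strictly increasing, this forces $l(1)=\tilde l(1)$. So $\sigma=\tilde l^{-1}\circ l$ is an increasing diffeomorphism of $[0,1]$, and $\tilde p_{\sigma(w)}=p_w$.

By (2) the exponents agree. Comparing quantiles then gives $\tilde\varphi(\sigma(w),v)=\varphi(w,v)$. Relabel the second model so that $\tilde\varphi=\varphi$. For smooth $G$, both models satisfy

$$
\mathbb E[G(W)\mid Z]=\mathbb E[\mathcal SG(X)\mid Z].
$$

Hence their laws of $(Z,W)$ agree.

**The outcome.** For bounded $\psi$, let $G(w)=\mathbb E[\psi(X,Y)\mid W=w]$, and define $\tilde G$ in the same way. In both models $Z$ is independent of $(X,Y)$ given $W$. Equality of the observed laws therefore gives $\mathbb E[G(W)-\tilde G(W)\mid Z]=0$, and Assumption 2 gives $G(W)=\tilde G(W)$.

So the laws of $(Z,W,X,Y)$ agree. Finally, $V$ is the same function of $(W,X)$ in both models. ∎

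### A.4. Proof of Theorem 3.4

Let $\mu(x,v)=\mathbb E[Y_x\mid V=v]$, computed from a regular conditional law of $(\boldsymbol H,\boldsymbol u_Y)$. By Assumption 3, for almost every $v$ this function is continuously differentiable in $x$, with $\partial_x\mu(x,v)=\mathbb E[\partial_xY_x\mid V=v]$. Independence gives

$$
\mathbb E[Y\mid W=w,V=v]=\mu(\varphi(w,v),v).
$$

By Theorem 3.3, the full support of $W$, and continuity, $\mu(\cdot,v)$ is identified on $[\varphi(0,v),\varphi(1,v)]$ for almost every $v$. So is its derivative.

Each of these intervals contains $\Omega^*$. This identifies $\theta(x)=\mathbb E[\partial_x\mu(x,V)]$ on $\Omega^*$. Applying the argument for $\mu$ to bounded continuous functions of $Y$ identifies the law of $Y_x$.

Conversely, suppose $x_0<\varphi(0,1)$. Adding $(\varphi(0,V)-x)_+^2$ to $Y_x$ preserves the assumptions and the observed data, but changes $\theta(x_0)$. If $x_0>\varphi(1,0)$, add $(x-\varphi(1,V))_+^2$ instead. This proves part 1.

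The quantity in part 2 equals $\mathbb E[\partial_x\mu(X,V)\mid X=x]$, which is identified.

In part 3, $\partial_xY_x$ is independent of $V$, so $\partial_x\mu(x,v)=\theta(x)$. Every interior point of $\Omega_X$ lies in $(\varphi(0,v),\varphi(1,v))$ for a nonempty open set of $v$. Continuity covers the endpoints. ∎

### A.5. Proof of Proposition 4.1

Condition on $(W,\boldsymbol H,\boldsymbol u_Y)$, and then integrate over the uniform variable $W$. The left side of (5) becomes

$$
\mathbb E\int_0^1\Big[Y_x\,\psi(x)\,(\mathcal R\tilde q(\cdot,x))(w)\Big]_{x=\varphi(w,V)}dw.
$$

Substitute $x=\varphi(w,V)$, so that $dx=\omega(w,x)\,dw$. The range of $x$ contains $\Omega^*$ for every $V$, which gives (5). ∎

Since $\omega\ge1/L_0$ on each $I_w$, the same substitution shows that, for $\psi\ge0$ supported in $\Omega^*$,

$$
\mathbb E[(1+Y^2)\psi(X)]\le L_0\int\psi(x)(1+\mathbb E[Y_x^2])\,dx.
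\tag{10}
$$

### A.6. Proof of Theorem 4.2

Let $\varepsilon>0$ be any upper bound on $\rho(\mathbb P,\tilde{\mathbb P})$. The quantity in the theorem is uniformly bounded, so we may assume that $\varepsilon$ is small.

Call a quantity *negligible* if, for every $\eta\in(0,1)$, it is at most $C\varepsilon^{1-\eta}$. Call a linear functional $T$ *negligible* if, for every $\eta\in(0,1)$, there is an $m$ such that

$$
|T(f)|\le C\varepsilon^{1-\eta}\|f\|_m.
$$

Constants may depend on $\mathcal F$, $\eta$, and the kernel order $M$ below. They are uniform over the pair of models and all evaluation points.

**Test functions.** Given $M$, take a smooth $\Lambda$ supported in $(1,2)$ with integral $1$ and vanishing moments of orders $1,\ldots,M-1$. For an interval $I\subseteq[0,1]$, a point $y\in I$, and $0<\tau\le|I|/6$, set

$$
\Lambda_{y,\tau}(x)=\tau^{-1}\Lambda(\pm(x-y)/\tau),
$$

with the sign pointing toward the farther endpoint of $I$. The support of this function lies in $I$, at distance at least $\tau$ from both endpoints. Scaling and Taylor's theorem give

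$$
\int|\Lambda_{y,\tau}|\le C,\qquad\|\Lambda_{y,\tau}\|_j\le C_j\tau^{-j-1},\qquad
\Big|F(y)-\int\Lambda_{y,\tau}F\Big|\le C\tau^M\|F\|_M.
\tag{11}
$$

**Lemma A.1.** *Let $|I|\ge c$, and let $F$ satisfy $\|F\|_j\le C_j$ on $I$ for all $j$. Suppose that for every $\eta$ there is an $m\ge1$, independent of $M$, with*

$$
\Big|\int\Lambda_{y,\tau}F\Big|\le C\varepsilon^{1-\eta}\tau^{-m}\quad\text{for all }y,\tau.
$$

*Then $\|F\|_0$ is negligible. If $F$ depends linearly on $f$, and the two hypotheses hold with additional factors $\|f\|_{j+1}$ and $\|f\|_m$ respectively, then $f\mapsto F(y)$ is negligible.*

*Proof.* In (11), take $\tau=(c/6)\varepsilon^{\eta/m}$ and $M\ge m/\eta$. The resulting bound has order $\varepsilon^{1-2\eta}$, and $\eta$ is arbitrary. ∎

**Step 0: the edge exponents are close.** Put $\gamma=\tilde\beta_0-\beta_0$ and $\gamma_0=1/(4L_0)$. We claim that $|\gamma|\le\gamma_0$ once $\varepsilon$ is below a constant.

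Otherwise there is a sequence of pairs with $\rho\to0$ and $|\gamma|>\gamma_0$. Along a subsequence, in both models, $\varphi$ converges in every $\|\cdot\|_j$, the exponents converge, and the law of $(Z,W)$ converges weakly. The two limits satisfy Assumption 1 and have the same law of $(Z,X)$.

They also satisfy Assumption 2. Indeed, for smooth $G$, the functions $\mathcal R^+G$ along the sequence have a uniformly convergent subsequence. Its limit $g$ satisfies $\mathbb E[g(Z)\psi(W)]=\int G\psi$ in the limit model, for every continuous $\psi$. Thus every smooth $G(W)$ is a conditional mean $\mathbb E[g(Z)\mid W]$, which implies completeness.

Theorem 3.3 now shows that the limiting exponents agree, a contradiction.

**Step 1: null functions of one model are nearly null for the other.** Suppose $\mathcal Ah=0$ on $[0,1]$. With $I=[0,1]$, put $g=\tilde{\mathcal R}^+\Lambda_{y,\tau}$. Then

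$$
\int\Lambda_{y,\tau}\tilde{\mathcal A}h=\tilde{\mathbb E}[g(Z)h(X)],\qquad \mathbb E[g(Z)h(X)]=0.
$$

The integral is therefore at most $C\varepsilon\tau^{-a-2}\|h\|_1$ in absolute value. By Lemma A.1, $h\mapsto\tilde{\mathcal A}h(y)$ is negligible on the null space of $\mathcal A$. The same holds with the models exchanged.

**Step 2: conditional laws with the same left endpoint nearly agree.** Suppose $w,\tilde w\in[0,1]$ and $l(w)=\tilde l(\tilde w)$. We show that

$$
T(f)=\tilde{\mathcal A}f(\tilde w)-\mathcal Af(w)
$$

is negligible. By symmetry assume $\tilde I_{\tilde w}\subseteq I_w$.

Use the coordinate $t=x-l(w)\in[0,c_1]$, where $c_1=1/(2L_0)$ is at most half the length of either interval. By (2),

$$
F(t):=\tilde p_{\tilde w}/p_w-1=t^\gamma e^{\lambda(t)}-1,
$$

where every norm $\|\lambda\|_j$ on $[0,c_1]$ is uniformly bounded. Put $D=|\gamma|+\|\lambda\|_0$. Step 0 gives

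$$
|F(t)|\le CD(1+|\log t|)t^{-\gamma_0}\le CDt^{-2\gamma_0}.
$$

Since $2\gamma_0\le\min(1/2,\beta_0/2)$, it follows that for small $\delta$,

$$
\int_{l(w)}^{l(w+\delta)}|\tilde p_{\tilde w}-p_w|\le CD\delta^{\beta_0-1/2}.
$$

Given $f$, apply Lemma 3.2 to $f_0=f-\mathcal Af(w)$, and write $T(f)=T(h)+T(f_0-h)$. Step 1 controls the first term. On $I_w$, the function $f_0-h$ is supported in the layer just estimated. Hence, for some $m$ depending on $\eta$,

$$
|T(f)|\le C\varepsilon^{1-\eta}\delta^{-m}\|f\|_m+C\delta^{1/2}D\|f\|_\nu.
\tag{12}
$$

We now use (12) to bound $D$ itself. For small $\tau$ and $y\in[\tau,c_1]$, take $f=\Lambda_{y,\tau^2}/p_w$, with the test function constructed for $I=[\tau,c_1]$. Then

$$
T(f)=\int\Lambda_{y,\tau^2}F,\qquad \|f\|_j\le C_j\tau^{-2j-2-\nu}.
$$

On this interval, $\|F\|_M\le C\tau^{-M-1}$. Choose $\delta=\tau^{6\nu+10}$, so that $\delta^{1/2}\|f\|_\nu\le C\tau^3$. Equations (11) and (12) give

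$$
\sup_{[\tau,c_1]}|F|\le C\Delta,\qquad
\Delta:=\varepsilon^{1-\eta}\tau^{-m'}+\tau^3D+\tau^{M-1},
$$

where $m'$ does not depend on $M$. Since $1+F\ge c\tau$ on this interval,

$$
|\gamma\log t+\lambda(t)|\le C\Delta/\tau,\qquad \tau\le t\le c_1.
\tag{13}
$$

Integrate $\gamma\log t+\lambda(t)$ against $\Lambda_{0,2\tau}-\Lambda_{0,\tau}$, constructed for $I=[0,c_1]$. The logarithmic term contributes exactly $\gamma\log2$. By (11), $\lambda$ contributes $\mathcal O(\tau^M)$. Thus (13) gives $|\gamma|\le C\Delta/\tau$.

Returning to (13), we obtain $|\lambda|\le C\Delta/\tau^2$ on $[\tau,c_1]$. The test functions for $[0,c_1]$ at scale $\tau$ are supported in $[\tau,c_1]$, so (11) extends this bound to $[0,c_1]$. Consequently,

$$
D\le C\big(\varepsilon^{1-\eta}\tau^{-m'-2}+\tau D+\tau^{M-3}\big).
$$

Take $M\ge3+(m'+2)/\eta$ and $\tau=c\,\varepsilon^{\eta/(m'+2)}$, with $c$ small enough that $C\tau\le1/2$. Absorbing the middle term gives $D\le C\varepsilon^{1-2\eta}$. So $D$ is negligible, and (12) with a fixed $\delta$ shows that $T$ is negligible.

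**Step 3: the labels of $W$ nearly agree.** The conclusion of this step is symmetric in the two models, so assume $l(1)\le\tilde l(1)$. The map $\sigma=\tilde l^{-1}\circ l$ sends $[0,1]$ onto $[0,\sigma(1)]\subseteq[0,1]$. Here $\sigma(1)\ge c$, and all derivatives of $\sigma^{-1}$ are uniformly bounded.

With $I=[0,\sigma(1)]$, let $G(t)=\int_0^t\Lambda_{y,\tau}$ and $h=\tilde{\mathcal S}G$. Since $W$ is uniform in both models,

$$
\begin{aligned}
\int\Lambda_{y,\tau}(t)\,(t-\sigma^{-1}(t))\,dt
&=\int_0^1\big[G(\sigma(w))-G(w)\big]dw\\
&=\int_0^1\big[\tilde{\mathcal A}h(\sigma(w))-\mathcal Ah(w)\big]dw+(\mathbb E-\tilde{\mathbb E})[h(X)].
\end{aligned}
$$

Step 2 controls the first term, and the second is at most $\varepsilon\|h\|_1$. By Lemma 3.1, $\|h\|_j\le C_j\tau^{-j-d}$. Lemma A.1 therefore shows that $\sup_w|\sigma(w)-w|$ is negligible.

Combining this with Step 2, the functional $f\mapsto(\mathcal A-\tilde{\mathcal A})f(w)$ is negligible for $w\in[0,1]$. So is $f\mapsto((\mathcal A-\tilde{\mathcal A})f)'(w)$, by integration by parts and Lemma A.1.

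**Step 4: the response speeds nearly agree.** Differentiating under the expectation gives

$$
(\mathcal Af)'(w)=\mathcal A[f'\omega(w,\cdot)](w),
$$

and likewise in the second model. Hence

$$
\int f'(x)\,(\omega-\tilde\omega)(w,x)\,p_w(x)\,dx
=((\mathcal A-\tilde{\mathcal A})f)'(w)+(\tilde{\mathcal A}-\mathcal A)[f'\tilde\omega(w,\cdot)](w).
$$

By Step 3, the right side is a negligible functional of $f$.

Take $I=I_w$ and $f(x)=\int_{-\infty}^x\Lambda_{y,\tau}/p_w$. By (2), $\|f\|_j\le C_j\tau^{-j-\nu-1}$. Lemma A.1 shows that $\sup_{x\in I_w}|\omega(w,x)-\tilde\omega(w,x)|$ is negligible.

**Step 5: the weights transfer.** Fix $x$ and put $g=\tilde q(\cdot,x)$. Both $\mathcal Rg$ and $\tilde{\mathcal R}g=\tilde\omega(\cdot,x)$ are uniformly bounded in every norm. With $I=[0,1]$ and $h=\mathcal S\Lambda_{y,\tau}$,

$$
\int\Lambda_{y,\tau}(\mathcal Rg-\tilde{\mathcal R}g)
=(\mathbb E-\tilde{\mathbb E})[g(Z)h(X)]+\int_0^1(\tilde{\mathcal A}h-\mathcal Ah)\,\tilde{\mathcal R}g.
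$$

The definition of $\rho$, Step 3, and Lemma A.1 show that $\|\mathcal Rg-\tilde\omega(\cdot,x)\|_0$ is negligible. Together with Step 4, this proves the theorem. ∎

### A.7. Proof of Theorem 4.3 and Corollary 4.4

**Upper bound.** Let $\mathbb P_n$ be the empirical law of the first $n$ pairs, and let $\mathbb P_\xi$ be their sampling law. Each value of an empirical distribution function has variance at most $1/(4n)$. Thus (6) gives $\mathbb E\rho(\mathbb P_n,\mathbb P_\xi)^2\le9/(4n)$. Also, $\rho(\mathbb P_\xi,\mathbb P)\le2\xi$.

Let $\hat\varepsilon$ be the distance from the selected first stage to the true one. By the selection rule, $\hat\varepsilon\le2\rho(\mathbb P_n,\mathbb P)+n^{-1/2}$. Therefore

$$
\mathbb E\hat\varepsilon^2\le C(N^{-1}+\xi^2).
$$

Condition on the first half of the sample. The moment conditions on $K$ give

$$
b^{-2}\int K\Big(\frac{x-x_0}{b}\Big)\mathbb E[Y_x]\,dx=\theta(x_0)+\mathcal O(b^{s-1}).
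$$

By Proposition 4.1 and Theorem 4.2, using $\hat q$ adds a bias of at most $C\hat\varepsilon^{1-\eta}/b$.

The weight $\hat q$ is uniformly bounded. By (10) and the condition on $\mathbb P'$, contamination adds a bias of at most $C\xi/b$, and the conditional variance is at most $C/(nb^3)$. Taking expectations and applying Jensen's inequality proves (7).

For Theorem 4.3, set $\xi=0$, $\eta=1/(2s+1)$, and $b=b_0N^{-1/(2s+1)}$. Each term of (7) is then $\mathcal O(N^{-2(s-1)/(2s+1)})$.

**Lower bound.** Fix any first stage allowed in $\mathcal P$, and let $Y=g(X)+u_Y$ with $u_Y\sim N(0,1/2)$. With $b$ as above, compare

$$
g=0\qquad\text{and}\qquad g(x)=cb^s\phi((x-x_0)/b),
$$

where $\phi$ is smooth, supported in $[-1,1]$, and has $\phi'(0)=1$. Both models belong to $\mathcal P$ for small $c$, and their APCEs at $x_0$ differ by $cb^{s-1}$.

By (10), the density of $X$ is bounded on $U$. The Kullback–Leibler divergence between the two sample laws is therefore $\mathcal O(Nb^{2s+1})=\mathcal O(1)$. When this divergence is bounded, every estimator has squared risk at least a constant times the squared parameter distance under one of the two laws (Tsybakov, 2009, Section 2.2 and Theorem 2.2). This gives the lower bound. ∎

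### A.8. Proof of Proposition 5.1

Let $Z$ have a positive density on $(0,\infty)$, let $V\sim\mathrm{Exp}(1)$, and put $\lambda(x)=\log(1+1/x)$. Gamma laws are parameterized by shape and rate.

In the first model, take

$$
W\mid Z=z\sim\mathrm{Gamma}(z,1),\qquad X=W/V,\qquad Y_x=V.
$$

The Gamma shape family is a full exponential family, so it is complete. Direct calculation gives

$$
\mathbb P(X\le x\mid Z=z)=e^{-z\lambda(x)},\qquad
Y\mid X=x,Z=z\sim\mathrm{Gamma}(z+1,\,1+x).
\tag{14}
$$

The APCE is zero.

In the second model, take $W=Z$ and $X=1/(e^{V/W}-1)$. Let $Y_x$ be the $u_Y$-quantile of $\mathrm{Gamma}(1+V/\lambda(x),\,1+x)$, where $u_Y$ is uniform. Since $V/\lambda(X)=Z$, both relations in (14) hold again. However,

$$
\mathbb E[Y_x]=\frac{1+1/\lambda(x)}{1+x}.
$$

This exceeds $1$ at $x=1$ and tends to $1$ as $x\to\infty$, so the APCE is not identically zero.

In both models, $w\mapsto\varphi(w,v)$ maps $(0,\infty)$ onto itself for every $v$. ∎
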